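# The Price of a Stored Path: Sharp Variance Asymptotics for Replica Exchange in Diffusion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange for diffusion control must move states towards higher noise. ENCORE (Yu et al., 2026) does so by reading a stored trajectory, and has the same rejection rates as an ideal sampler that simulates the exact time reversal. We ask whether it also has the same Monte Carlo error. It does not. On an unguided ladder with $N$ levels, for smooth diffusions on the torus, we prove that the asymptotic variance grows like $N^{1/2}$ when the reversal is stored and like $N^{1/4}$ when it is simulated. We identify both constants. The first is an integral over all noise levels. The second depends only on the target end of the ladder, through the geometric mean of a rejection operator and the inverse of a Langevin generator. In a Gaussian example, a polynomial gap persists at the recommended level spacing. The proofs treat the full interacting chain and do not assume efficient local exploration.

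## 1 Introduction

Inference-time control samples from a tilt $\pi_0\propto G_0p_0$ of the output law $p_0$ of a generative model. Replica exchange does this with one replica per noise level. In each exchange one replica is denoised and its neighbour is noised.

The noising move is the difficult one, because the time reversal of a learned sampler is intractable. CREPE (He et al., 2026a) approximates it. ENCORE (Yu et al., 2026) is exact: each replica keeps its history, and the noising move returns to the previous entry. At stationarity that entry has the law of a draw from the reversal. Yu et al. deduce that ENCORE rejects exactly as often as replica exchange with the true reversal, and they describe the two as having the same dynamics.

This identification concerns a single exchange. A replica that is noised and denoised repeatedly explores the state space if its parent is redrawn each time. It keeps returning to the same ancestors if its parent is stored. Efficiency formulas based on rejection rates cannot distinguish these behaviours. We therefore ask: **how much accuracy is lost by remembering the time reversal instead of simulating it?**

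We answer this for unguided proposals, which Yu et al. use in their synthetic and transition-region experiments. Up to constants, storage squares the integrated autocorrelation time. Theorem 2 gives the leading term of both variances as the ladder is refined. Proposition 3 shows that the gap also occurs on a tuned ladder.

## 2 Background

### 2.1 The Control Ladder

A sampler draws $x_N\sim\eta$ and then $x_{n-1}\sim P_{n-1|n}(\cdot\mid x_n)$. Write $p_n$ for its marginals and $P_{n|n-1}$ for the conditional law of $x_n$ given $x_{n-1}$. Positive potentials $G_n$, with $G_N\equiv1$, define the levels $\pi_n\propto G_np_n$. Set

$$
w_n(a,y)\propto\frac{G_{n-1}(y)}{G_n(a)},\qquad m_n(a):=\int w_n(a,y)\,P_{n-1|n}(\mathrm dy\mid a),
$$

with $w_n$ normalised so that $\pi_n(m_n)=1$. The trajectory level $\boldsymbol\pi_n$ is the sampler's law of $\mathbf x_n=(x_N,\dots,x_n)$, tilted by $G_n(x_n)$.

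### 2.2 Stored and Simulated Reversal

In exchange $n$, let $a$ and $x$ be the current states at levels $n$ and $n-1$. Draw a child $a^-\sim P_{n-1|n}(\cdot\mid a)$ and obtain a parent $x^+$ of $x$. With probability

$$
\alpha=\min\{1,\ w_n(a,a^-)/w_n(x^+,x)\},
$$

level $n$ receives $x^+$ and level $n-1$ receives $a^-$. We compare two ways of obtaining the parent.

**Stored reversal (ENCORE).** Level $n$ holds a trajectory, and $x^+$ is the penultimate entry of the lower trajectory. Acceptance truncates the lower trajectory and extends the upper one. The invariant law is $\bigotimes_n\boldsymbol\pi_n$.

**Simulated reversal.** Level $n$ holds one state, and $x^+\sim P_{n|n-1}(\cdot\mid x)$ is drawn afresh. The invariant law is $\bigotimes_n\pi_n$. This is CREPE with an exact noising kernel, and an instance of accelerated parallel tempering (Zhang et al., 2026).

Each exchange is reversible. Iteration $m$ attempts all exchanges with $n\equiv m\pmod 2$, and redraws level $N$ from $\eta$ when that level is idle. There are no further local moves. In both chains, at stationarity, the pairs

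$$
(a,a^-)\sim\pi_n\otimes P_{n-1|n},\qquad (x^+,x)\sim w_n\cdot(\pi_n\otimes P_{n-1|n})
$$

are independent. The chains therefore have the same rejection rates $r_n$.

### 2.3 Measures of Efficiency

Level $0$ can change once every two iterations. For a stationary chain we study

$$
V_N(f):=\lim_{M\to\infty}\frac1M\operatorname{Var}\sum_{m=1}^M f(x_0^{2m}),
$$

written $V_N^{\rm st}$ or $V_N^{\rm sim}$. Independent sampling would give $\operatorname{Var}_{\pi_0}f$.

The usual proxy for efficiency is the restart rate. Under efficient local exploration it equals $(2+2\sum_n r_n/(1-r_n))^{-1}$ (Syed et al., 2022). This expression is the same for both chains, and is of order $N^{-1/2}$ on a uniform unguided ladder (Yu et al., 2026, Theorem 3.2).

## 3 Methods

### 3.1 Variational Bounds for Even–Odd Exchange

Let $K_0$ and $K_1$ be the kernels of the even and odd iterations. Each is self-adjoint, although their product is not. For a self-adjoint Markov kernel $K$, define the *resistance* and *conductance* of a function $H$ by spectral calculus:

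$$
\mathsf R_K(H):=\Big\langle H,\frac{1+K}{1-K}H\Big\rangle,\qquad
\mathsf C_K(H):=\Big\langle H,\frac{1-K}{1+K}H\Big\rangle .
$$

Both take values in $[0,\infty]$.

**Proposition 1.** *Let $F=f(x_0)-\pi_0f$. For all square-integrable functions $\Gamma,J_0,J_1$ of the ladder with $J_0+J_1=F$,*

$$
2\langle F,\Gamma\rangle-\mathsf C_{K_0}(\Gamma)-\mathsf C_{K_1}(\Gamma)\ \le\ V_N(f)\ \le\ \mathsf R_{K_0}(J_0)+\mathsf R_{K_1}(J_1).
$$

*If the autocovariances are not known to be summable, the bounds hold for every limit point of their Abel sums (1).*

See Appendix A for the proof. Each term involves one parity only, and within a parity the exchanges act independently. This reduces the problem to estimates on a single pair of replicas.

### 3.2 Diffusion Models

Let $t_n=n/N$ and $\epsilon=N^{-1/2}$. On the torus $\mathbb X=\mathbb T^d$, let $P_{n-1|n}$ be the Euler–Maruyama step

$$
x\mapsto x+\epsilon^2b_{t_n}(x)+\epsilon\sigma_{t_n}\xi,\qquad \xi\sim N(0,I),
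$$

and let $G_n=G_{t_n}$. We assume the following.

- **(A1)** The drift $b_t(x)$, the function $\log G_t(x)$ and the invertible matrix $\sigma_t$ are smooth for $t\in[0,1]$. The potential at $t=1$ is $1$, and $\eta$ has a smooth positive density.
- **(A2)** The critical points of $G_0$ are non-degenerate. For almost every $t$, either $G_t$ is constant or its critical set has measure zero.

For example, (A2) holds when each $G_t$ is a power of a generic smooth $G_0$.

Let $X_t$ be the limiting diffusion, run from $t=1$ to $t=0$, and let $\mu_t$ be its marginal tilted by $G_t$. Put $\bar f=f-\mu_0f$ and $g_t=\sigma_t^\top\nabla\log G_t$. Define the pairwise rejection rate and its quadratic form:

$$
\varrho_t(a,x):=\sqrt{\frac{\|g_t(a)\|^2+\|g_t(x)\|^2}{2\pi}},\qquad
\mathcal B_t(\varphi):=\iint\varrho_t(a,x)\,(\varphi(x)-\varphi(a))^2\,\mu_t(\mathrm da)\,\mu_t(\mathrm dx).
$$

The mean of $\varrho_t$ is the unguided local barrier of Yu et al. The influence of level $t$ on the observable is

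$$
\phi_t(x):=\frac{\mathbb E\,G_t(X_t)}{\mathbb E\,G_0(X_0)}\cdot\frac{\mathbb E[G_0(X_0)\bar f(X_0)\mid X_t=x]}{G_t(x)} .
$$

On the centred space $L^2_0(\mu_0)$, let $B$ be the operator of the form $\mathcal B_0$. Let $\mathcal L$ be the operator of $\mathcal E(\gamma):=\frac12\mu_0(\|\sigma_0^\top\nabla\gamma\|^2)$, so that $-\mathcal L$ generates Langevin dynamics for the target. The operator geometric mean of $B$ and $\mathcal L^{-1}$ is

$$
B\,\#\,\mathcal L^{-1}:=B^{1/2}\big(B^{-1/2}\mathcal L^{-1}B^{-1/2}\big)^{1/2}B^{1/2}.
$$

**Theorem 2.** *Assume (A1)–(A2), and let $f$ be smooth and non-constant. The following limits exist and are finite and positive.*

*(a) With stored reversal,*
$$
\lim_{N\to\infty}N^{-1/2}\,V_N^{\rm st}(f)=\int_0^1\mathcal B_t(\phi_t)\,\mathrm dt .
$$

*(b) With simulated reversal,*
$$
\lim_{N\to\infty}N^{-1/4}\,V_N^{\rm sim}(f)=\big\langle\bar f,\,(B\,\#\,\mathcal L^{-1})\bar f\big\rangle_{\mu_0}.
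$$

See Appendices B–D for the proof.

The exponents have a heuristic explanation. A replica reverses direction about every $N^{1/2}$ iterations, so in $N$ iterations its level moves by about $N^{3/4}$. With simulated reversal, $N$ steps of size $N^{-1/2}$ decorrelate its state. The lowest $N^{3/4}$ levels then supply one fresh sample per $N^{1/4}$ iterations. With stored reversal, the motion that is later truncated leaves no trace. A replica must climb a positive fraction of the ladder to change appreciably.

The restart formula thus predicts the correct order of the effective sample size for ENCORE. For simulated reversal it is too pessimistic by a factor $N^{1/4}$. The constants also differ in kind. In (a), every noise level contributes, and a rejection is costly to the extent that the two replicas predict different values of $f$. In (b), the intermediate potentials do not appear.

### 3.3 Related Work

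**Parallel control.** Yu et al. (2026) prove invariance, uniform ergodicity for bounded weights, and the rejection asymptotics. He et al. (2026b) use extension and truncation for autoregressive models. There the reversal is itself a truncation, so our two chains coincide. Zhu et al. (2026) study a different gradient-free sampler designed to be stable under refinement.

**Efficiency of tempering.** The round-trip theory of Syed et al. (2022) and Zhang et al. (2026), and the convergence bounds of Surjanovic et al. (2024), assume efficient local exploration. Their rates depend only on the $r_n$, so they cannot separate the two chains.

**Variational methods.** Maire et al. (2014) and Andrieu and Livingstone (2021) order the variances of chains that alternate two reversible kernels. Huang and Mao (2020) give variational formulas for general chains. Proposition 1 is a form of the classical Dirichlet and Thomson principles suited to alternation. Our two-replica corrections follow the idea of local correctors for non-gradient particle systems (Kipnis and Landim, 1999, Ch. 7). The square root in Theorem 2(b) arises from a half-space extension, as in Caffarelli and Silvestre (2007). The slow motion of a path that is grown and erased at its end is familiar from polymer reptation (de Gennes, 1971).

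## 4 A Closed-Form Example

For unguided ladders, Yu et al. recommend a fixed log-weight standard deviation $\varsigma\approx1.2$ per level, so that $N$ grows with the strength of the tilt. We examine this regime in their Gaussian example.

On $\mathbb R$, let $\beta_n=\sqrt{1-n/N}$ and $\theta_n=\beta_n/\beta_{n-1}$, and take

$$
\eta=N(0,1),\qquad x_{n-1}=\theta_nx_n+\sqrt{1-\theta_n^2}\,\xi,\qquad G_n(x)=e^{\kappa\beta_nx},\qquad \kappa=\varsigma\sqrt N .
$$

Up to constants, these are the Doob potentials for $\pi_0=N(\kappa,1)$. Every exchange has rejection rate $\operatorname{erf}(\varsigma/2)$.

**Proposition 3.** *Fix $\varsigma>0$ and let $f(x)=x$. There are $c,C>0$, depending only on $\varsigma$, such that for $N\ge2$,*

$$
c\kappa^2\le V_N^{\rm st}(f)\le C\kappa^2,\qquad V_N^{\rm sim}(f)\le C\kappa .
$$

*The variances are understood in the Abel sense of Proposition 1.*

See Appendix E for the proof. With ideal potentials and tuned spacing, the variance of ENCORE is of the order of $\mathrm{KL}(\pi_0\|p_0)=\kappa^2/2$. The variance with simulated reversal is at most of the order of its square root.

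## 5 Limitations and Future Work

We treat unguided proposals without additional local moves. Theorem 2 fixes a smooth problem on a compact space. For a metastable target $\mathcal L^{-1}$ is large, and the regime of part (b) may require very large $N$. The simulated chain is an ideal benchmark, so our results do not say that a biased implementation outperforms ENCORE. It remains open whether an exact method with comparable cost per iteration can attain $N^{1/4}$ without access to the true reversal.

## Appendix A. Variational Bounds: Derivations and Proofs

### A.1 Proof of Proposition 1

Let $(\mathbf X^m)_{m\in\mathbb Z}$ be the stationary ladder. For $0<z<1$ set

$$
V_z:=\frac14\sum_{p\in\{0,1\}}\sum_{k\in\mathbb Z}z^{|k|}\operatorname{Cov}\big(F(\mathbf X^p),F(\mathbf X^{p+k})\big).\tag{1}
$$

Since $F(\mathbf X^{2m})=F(\mathbf X^{2m-1})$, we have $V_z\to V_N(f)$ as $z\uparrow1$ whenever the covariances are summable.

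They are summable if the weights are bounded above and below, as under (A1). In that case ENCORE is uniformly ergodic (Yu et al., 2026, Theorem 3.1(b)). The same proof applies to the simulated chain: sufficiently small acceptance uniforms force every exchange to succeed, and a long enough run of such iterations erases the initial ladder.

Let $h_0,h_1$ solve $h_0=F/2+zK_1h_1$ and $h_1=F/2+zK_0h_0$. Then

$$
\sum_i(1-zK_i)h_i=F,\qquad (1+zK_0)h_0=(1+zK_1)h_1=h_0+h_1-F/2=:\Gamma^* .
$$

Expanding $h_0,h_1$ in powers of $z$ gives $V_z=\langle F,\Gamma^*\rangle$. Hence $V_z=\sum_i\langle h_i,(1-z^2K_i^2)h_i\rangle$. By Cauchy–Schwarz,

$$
V_z=\sum_i\langle J_i,(1+zK_i)h_i\rangle\le\Big(V_z\sum_i\mathsf R_{zK_i}(J_i)\Big)^{1/2},
$$

$$
\langle F,\Gamma\rangle=\sum_i\langle(1-zK_i)h_i,\Gamma\rangle\le\Big(V_z\sum_i\mathsf C_{zK_i}(\Gamma)\Big)^{1/2}.
$$

These give both bounds with $zK_i$ in place of $K_i$. Let $z\uparrow1$, using dominated convergence and $\frac{1+z\lambda}{1-z\lambda}\le\max\{1,\frac{1+\lambda}{1-\lambda}\}$ for $\lambda\in[-1,1]$. ∎

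### A.2 Computing Resistances and Conductances

Let $(X,Y)$ be a stationary transition of a reversible kernel $K$. Then $\langle H,(1\pm K)H\rangle=\frac12\mathbb E(H(X)\pm H(Y))^2$. The dual norms are $\|H\|_\pm^2:=\langle H,(1\pm K)^{-1}H\rangle$. Spectral calculus gives

$$
\mathsf R(H)=\tfrac12\langle H,(1+K)H\rangle+\tfrac12\|(1+K)H\|_-^2\ \le\ 2\|H\|_-^2,\tag{2}
$$

$$
\mathsf C(H)=\tfrac12\langle H,(1-K)H\rangle+\tfrac12\|(1-K)H\|_+^2\ \le\ 2\|H\|_+^2.\tag{3}
$$

The function $c(\lambda)=\frac{1-\lambda}{1+\lambda}$ satisfies $c(\lambda\lambda')=\frac{c(\lambda)+c(\lambda')}{1+c(\lambda)c(\lambda')}\le c(\lambda)+c(\lambda')$. Therefore

$$
\mathsf C_{K\otimes K'}(U\otimes U')\le\mathsf C_K(U)\|U'\|^2+\|U\|^2\mathsf C_{K'}(U').\tag{4}
$$

**Blocks.** Each $K_i$ is a tensor product over blocks. The blocks are the exchanged pairs and any idle end level. The Hoeffding decomposition over blocks is orthogonal and $K_i$-invariant, so $\mathsf R$ and $\mathsf C$ add over its components.

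For a function of one pair, $K$ denotes that pair's exchange and $\rho(X)$ its rejection probability from $X$. Keeping only the rejected transitions gives

$$
\langle H,(1+K)H\rangle\ge2\,\mathbb E[\rho H^2].\tag{5}
$$

**Forced exchange.** Let $\mathsf S$ be the exchange that draws $a^-$ from $w_n(a,\cdot)P_{n-1|n}(\cdot\mid a)/m_n(a)$ and always accepts. Then $\mathsf SH(X)=\mathbb E[\ell H(Y)\mid X]$, where

$$
\ell:=\mathbf 1_{\rm accept}\max\{w_n(a,a^-),\,w_n(x^+,x)\}/m_n(a).
$$

We have $\langle(1-\mathsf S^*)H,\Gamma\rangle=\mathbb E[\ell H(X)(\Gamma(X)-\Gamma(Y))]$. Cauchy–Schwarz and (2) give

$$
\mathsf R\big((1-\mathsf S^*)H\big)\le4\,\mathbb E[\ell^2H(X)^2].\tag{6}
$$

The same argument applies on the whole ladder, with one exchange forced and the other blocks moving as usual.

### A.3 Two-Replica Test Functions

**Lemma 4.** *Let $\gamma_n,u_n,v_n$ be square-integrable functions of replica $n$, with $\gamma_N=0$. Suppose that $u_n,v_n$ are centred, are bounded uniformly in $n$ and $N$, and vanish for $n\in\{0,N\}$. Suppose that, uniformly over the exchanges $n$,*

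$$
\mathsf C(u_{n-1}+u_n)+\mathsf C(v_{n-1}+v_n)=O(\epsilon^2).\tag{7}
$$

*Put $\Gamma_n:=\gamma_{n-1}+\gamma_n+\epsilon(u_nv_{n-1}-v_nu_{n-1})$. Then*

$$
V_N(f)\ge2\langle F,\gamma_0\rangle-\sum_{n=1}^N\mathsf C(\Gamma_n)-O(1).
$$

*The same holds if the last term of $\Gamma_n$ is summed over a fixed finite number of families $(u,v)$.*

*Proof.* Apply Proposition 1 to $\Gamma=\sum_n\gamma_n+\epsilon\sum_{i>j}(u_iv_j-v_iu_j)$. Independence of the replicas gives $\langle F,\Gamma\rangle=\langle F,\gamma_0\rangle$.

For either parity, the component of $\Gamma$ on pair $n$ is $\Gamma_n$, up to a constant. An idle level $0$ has zero conductance, and an idle level $N$ has no component. The component on two pairs $n>n'$ is

$$
\epsilon\big[(u_{n-1}+u_n)(v_{n'-1}+v_{n'})-(v_{n-1}+v_n)(u_{n'-1}+u_{n'})\big].
$$

By (4) and (7), its conductance is $O(\epsilon^4)$. There are at most $N^2=\epsilon^{-4}$ such components. Finite sums are covered because $\mathsf C^{1/2}$ is a seminorm. ∎

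## Appendix B. Diffusion Models: Setting

Throughout Appendices B–D, constants are uniform in $n$ and in large $N$. They may depend on the chosen test functions.

Let $\xi$ be the noise of the step from $a$ to $a^-$, and $\xi'$ the noise of the step from $x^+$ to $x$. We write $O_*(\epsilon^k)$ for a term bounded by $C\epsilon^k(1+|\xi|+|\xi'|)^C$. For functions on $\mathbb X$, put

$$
\delta\varphi(a,x):=\varphi(x)-\varphi(a),\qquad \varphi^\oplus(a,x):=\varphi(a)+\varphi(x),\qquad (u\wedge v)(a,x):=u(a)v(x)-v(a)u(x).
$$

**Weights.** Taylor expansion gives $m_n=1+O(\epsilon^2)$ and $\log w_n(a,a^-)=\epsilon g_{t_n}(a)\cdot\xi+O_*(\epsilon^2)$. Hence

$$
1-\alpha=\epsilon\big(g_{t_n}(x^+)\cdot\xi'-g_{t_n}(a)\cdot\xi\big)_++O_*(\epsilon^2).\tag{8}
$$

For independent standard normal $\xi,\xi'$, the positive part has mean $\varrho_{t_n}(a,x^+)$. Since $\log G$ is bounded, we also have $\alpha\ge c$ and $\ell\le C$.

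**Marginals.** Let $q_n$ be the image of $p_n$ under $x\mapsto x+\epsilon^2b_{t_n}(x)$. Passing from $p_n$ to $q_n$ multiplies each $C^k$ norm by at most $1+C_k/N$, and the minimum by at least $1-C/N$. The Gaussian convolution from $q_n$ to $p_{n-1}$ worsens neither bound.

The densities $p_n$ are therefore bounded below and bounded in every $C^k$, and consecutive densities differ by $O(\epsilon^2)$. By weak convergence of the Euler scheme and Arzelà–Ascoli, $\pi_n\to\mu_t$ in every $C^k$ when $n/N\to t$.

**Influence functions.** For integer levels, set

$$
\phi_0:=f-\pi_0f,\qquad \phi_n(a):=\int w_n(a,y)\,\phi_{n-1}(y)\,P_{n-1|n}(\mathrm dy\mid a).
$$

Then $\pi_n\phi_n=0$, and $G_n\phi_n$ is a bounded multiple of $\mathbb E[G_0\phi_0\mid x_n]$ under the sampler. An Euler step multiplies Lipschitz constants by at most $1+C/N$. So the $\phi_n$ are uniformly bounded and Lipschitz, and they converge uniformly to $\phi_t$ when $n/N\to t$.

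## Appendix C. Proof of Theorem 2(a)

### C.1 One Stored Exchange

The two trajectories in exchange $n$ each have a prefix down to level $n$. These prefixes end in $a$ and $x^+$. A bar denotes conditional expectation given the ordered pair of prefixes. A *class function* is a function of the unordered pair. Both $K$ and $\mathsf S$ fix class functions.

Let $\Omega=\{(t,x):0<t<1,\ g_t(x)\ne0\}$. Given a compact $S\subset\Omega$, call a state of the pair *active* if $(t_n,a)\in S$ or $(t_n,x^+)\in S$. The exchange preserves this property.

**Lemma 5.**

1. *We have $\bar\rho=\epsilon\varrho_{t_n}(a,x^+)+O(\epsilon^2)$ and $\overline{\rho^2}\le C\epsilon^2$.*
2. *If $H$ is orthogonal to the class functions, then $\|H\|_-\le C\|H\|$.*
3. *If $W$ vanishes on inactive states, then $\|W\|_+\le\mathbb E[\bar W^2/(2\bar\rho)]^{1/2}+C\|W\|$.*

*Proof.* (1) Given the prefixes, $(\xi,\xi')$ has density $w_n(x^+,x)/m_n(x^+)=1+O_*(\epsilon)$ with respect to the standard normal law. Apply (8), together with Jensen's inequality for the second claim.

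(2) Let $\Pi$ resample the pair from its stationary law given the unordered prefixes. The kernel $\frac12(\mathsf S+\mathsf S^2)$ chooses each order with probability $\frac12$ and draws the last entry from its conditional law. It therefore dominates $\frac12\Pi$ as a kernel.

Since $\ell\le C$, the kernel $\frac12(K+K^2)$ dominates $c\Pi$. Its norm on $\ker\Pi$ is then at most $1-c$, so the spectrum of $K$ there is bounded away from $1$.

(3) Under $\mathsf S$, the conditional variance of $H(Y)$ given $X$ is the stationary conditional variance of $H$ given the swapped prefixes. Swapping changes the law of the prefixes by a density $1+O(\epsilon^2)$. Hence

$$
\langle H,(1+K)H\rangle\ge c\,\mathbb E\big[\ell\,(H(X)+H(Y))^2\big]\ge c'\|H-\bar H\|^2 .
$$

Put $W_1=\bar W\rho/\bar\rho$ on active states and $W_1=0$ elsewhere. Then $\overline{W_1}=\bar W$, so

$$
\langle W,H\rangle=\langle W_1,H\rangle+\langle W-W_1,H-\bar H\rangle .
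$$

By (5), the first term is at most $\mathbb E[\bar W^2/(2\bar\rho)]^{1/2}\langle H,(1+K)H\rangle^{1/2}$. On active states $\bar\rho\ge c\epsilon$, so part (1) gives $\|W_1\|\le C\|W\|$. The second term is therefore at most $C\|W\|\langle H,(1+K)H\rangle^{1/2}$. ∎

### C.2 Upper Bound

*Step 1: carry one replica to the top.* Set $Z_0=1$. Given a function $Z_{n-1}$ of levels $0,\dots,n-2$, put

$$
Z_n:=(K^{<}Z_{n-1})/m_n(x^+),
$$

where $K^{<}$ is the action on those levels of the iteration with parity $n$. The two factors are independent. Moreover,

$$
\mathbb E[1/m_n(x^+)]=1,\qquad \mathbb E[1/m_n(x^+)^2]=\pi_n(1/m_n)=1+O(N^{-2}),
$$

because $\pi_n(m_n)=1$ and $m_n=1+O(1/N)$. By induction, $\mathbb EZ_n=1$ and $\|Z_n-1\|^2\le C/N$.

Let $H_n=\phi_n(x_n)Z_n$, where $x_n$ is the last state of replica $n$. Transporting the signed density $\phi_{n-1}(x)$ by the forced exchange gives $\mathsf S^*\phi_{n-1}=\phi_n(a)/m_n(x^+)$. Thus $H_n=(\mathsf S^*\otimes K^{<})H_{n-1}$, and

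$$
F=\sum_{n=1}^N(H_{n-1}-H_n)+H_N .
$$

Assign the $n$-th difference to parity $n$, and $H_N$ to parity $N+1$. Each term is centred in its own block and does not depend on higher blocks. Within a parity, the resistances therefore add.

*Step 2: remove the other replicas.* The reference refresh annihilates $H_N$, so $\mathsf R(H_N)=\|H_N\|^2=O(1)$.

Split $Z_{n-1}=1+(Z_{n-1}-1)$. The two resulting parts of $H_{n-1}-H_n$ lie in orthogonal invariant subspaces. By (6), the second has resistance $O(1/N)$. Proposition 1 now gives

$$
V_N^{\rm st}(f)\le\sum_{n=1}^N\mathsf R(j_n)+O(1),\qquad j_n:=(1-\mathsf S^*)\phi_{n-1}=\delta\phi_n(a,x^+)+O_*(\epsilon).
$$

*Step 3: evaluate one exchange.* The sum $j_n(X)+j_n(Y)$ is $O_*(\epsilon)$ on acceptance and equals $2j_n(X)$ on rejection. By (8),

$$
\tfrac12\langle j_n,(1+K)j_n\rangle=\epsilon\mathcal B_{t_n}(\phi_{t_n})+o(\epsilon),\qquad\|(1+K)j_n\|=O(\epsilon).
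$$

Both $j_n$ and $Kj_n$ are orthogonal to class functions. Lemma 5(2) and (2) give $\mathsf R(j_n)=\epsilon\mathcal B_{t_n}(\phi_{t_n})+o(\epsilon)$. Summing over $n$ proves the upper bound.

### C.3 Lower Bound

*Step 1: choose the test function.* Let $A_t$ be a finite sum of terms $u(t,\cdot)\wedge v(t,\cdot)$ with $u,v\in C_c^\infty(\Omega)$. We display one term, and sum over all of them wherever $u$ and $v$ appear. Let $S\subset\Omega$ be a compact neighbourhood of the supports.

Put $D_t(x)=2\int A_t(a,x)\,\mu_t(\mathrm da)$. This function is supported in $S$, and

$$
A_t=\tfrac12\delta D_t+(u-\mu_tu)\wedge(v-\mu_tv).\tag{9}
$$

In Lemma 4 take

$$
\gamma_n(\mathbf x_n)=\epsilon\sum_{j>n}D_{t_j}(x_j),\qquad
u_n(\mathbf x_n)=u(t_n,x_n)\mathbf 1_S(t_{n+1},x_{n+1})-\text{its mean},
$$

with $u_N=0$, and define $v_n$ likewise. The indicator makes $u_{n-1}$ and $u_n$ constant on inactive states. By Gaussian tails, it alters $u$ with probability at most $Ce^{-cN}$.

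*Step 2: verify (7).* Let $U=u_{n-1}+u_n$. On acceptance, $U(Y)-U(X)$ is $\epsilon$ times a linear form in $(\xi,\xi')$, with bounded coefficients determined by the prefixes, plus $O(\epsilon^2)$ in $L^2$. Hence $\langle U,(1-K)U\rangle=O(\epsilon^2)$ and $\|(1-K)U\|=O(\epsilon)$.

The conditional density of $(\xi,\xi')$, multiplied by $\alpha$, is $1+O_*(\epsilon)$. The linear term therefore averages to $O(\epsilon^2)$, and $\|\overline{(1-K)U}\|=O(\epsilon^2)$. Since $(1-K)U$ vanishes on inactive states, Lemma 5(3) and (3) give $\mathsf C(U)=O(\epsilon^2)$.

*Step 3: evaluate one exchange.* Up to a class function, $\Gamma_n=\epsilon W$ with

$$
W=\tfrac12\delta D_{t_n}(a,x^+)+u_nv_{n-1}-v_nu_{n-1}.
$$

By (9), $W=A_{t_n}(a,x^+)+o(1)$ in $L^2$. Acceptance swaps $a$ and $x^+$ and has probability $1-O(\epsilon)$. So $(1-K)W=2A_{t_n}+o(1)$ in $L^2$, and this function vanishes on inactive states. Lemma 5 and (3) give

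$$
\mathsf C(\Gamma_n)\le\epsilon\,\mu_{t_n}^{\otimes2}\big(A_{t_n}^2/\varrho_{t_n}\big)+o(\epsilon).
$$

*Step 4: optimise.* By the definition of $\phi_j$, we have $\langle F,\gamma_0\rangle=\epsilon\sum_j\pi_j(\phi_jD_{t_j})$. Antisymmetry gives $\mu_t(\phi_tD_t)=\mu_t^{\otimes2}(A_t\,\delta\phi_t)$. Lemma 4 yields

$$
\liminf_{N\to\infty}N^{-1/2}V_N^{\rm st}(f)\ge\int_0^1\mu_t^{\otimes2}\big(2A_t\,\delta\phi_t-A_t^2/\varrho_t\big)\,\mathrm dt .
$$

The admissible $A$ are dense among the antisymmetric functions in $L^2(\varrho_t^{-1}\mu_t^{\otimes2}\mathrm dt)$ on the set $\{(t,a,x):(t,a),(t,x)\in\Omega\}$. By (A2), $\varrho_t$ vanishes almost everywhere outside this set. Letting $A_t\to\varrho_t\,\delta\phi_t$ gives the lower bound $\int_0^1\mathcal B_t(\phi_t)\,\mathrm dt$.

The integrand is continuous and equals $\mathcal B_0(f)>0$ at $t=0$, so the limit is finite and positive. ∎

## Appendix D. Proof of Theorem 2(b)

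Put $L=N^{3/4}$, so that

$$
L\epsilon=N^{1/4},\qquad N^{1/4}\epsilon^2=1/L,\qquad N^{1/4}/L=N/L^2=\epsilon .
$$

Only levels $n\le CL$ will be used. We write $s=n/L$ and denote $\partial_s$ by a dot. Errors in functions are in the supremum norm.

### D.1 One Simulated Exchange

**Lemma 6.** *The following hold uniformly for $n\le CL$.*

1. *On centred functions, $\|K\|\le1-c\epsilon^2$.*
2. *We have $\rho=\epsilon\varrho_{t_n}(a,x)+O(\epsilon^2)$. For $H$ with bounded Lipschitz norm, $KH(a,x)=H(x,a)+O(\epsilon)$.*
3. *There is a smooth vector field $\tilde b$ such that, for $\gamma$ bounded in $C^3$,*
$$
(1-K)\gamma^\oplus=\epsilon^2\big[(\mathcal L\gamma)^\oplus+\delta(\tilde b\cdot\nabla\gamma)+o(1)\big].
$$
*In particular, $\langle\gamma^\oplus,(1-K)\gamma^\oplus\rangle=2\epsilon^2\mathcal E(\gamma)+o(\epsilon^2)$.*
4. *We have $1/\varrho_0\in L^{3/2}$, and $\epsilon\|H\|_+^2\le\frac12\mu_0^{\otimes2}(H^2/\varrho_0)+o(1)\|H\|_\infty^2$ for bounded $H$.*

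*Proof.* (1) From $(a,x)$, the accepted transition has density at least $c\epsilon^{-2d}$ on the $\epsilon$-ball about $(x,a)$. This uses $\alpha\ge c$ and the two-sided bounds on $p_n$. Integrating the conditional variance over the centres of these balls gives

$$
\|H\|^2-\|KH\|^2\ge c\,\epsilon^{-2d}\iint_{|y-y'|\le\epsilon}(H(y)-H(y'))^2\,\mathrm dy\,\mathrm dy'\ge c'\epsilon^2\operatorname{Var}H .
$$

The last inequality follows from Fourier series on $\mathbb T^{2d}$.

(2) Write $\sigma=\sigma_{t_n}$. Given $x$, the noise $\xi'$ has density

$$
q_n(x-\epsilon\sigma\xi')/p_{n-1}(x)=1-\epsilon\,\sigma\xi'\cdot\nabla\log p_n(x)+O_*(\epsilon^2)
$$

with respect to the standard normal law. Also $x^+=x-\epsilon\sigma\xi'-\epsilon^2b_{t_n}(x)+O_*(\epsilon^3)$. Both claims follow from (8).

(3) Let $\Sigma=\sigma\sigma^\top$. Up to $O(\epsilon^3)$, the same expansions give

$$
\mathbb E[\gamma(a^-)-\gamma(a)\mid a]=\epsilon^2\big(b\cdot\nabla\gamma+\tfrac12\Sigma:\nabla^2\gamma\big)(a),
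$$

$$
\mathbb E[\gamma(x^+)-\gamma(x)\mid x]=\epsilon^2\big((\Sigma\nabla\log p_n-b)\cdot\nabla\gamma+\tfrac12\Sigma:\nabla^2\gamma\big)(x).
$$

For centred jointly Gaussian variables, $\mathbb E[Z_+Z']=\frac12\mathbb E[ZZ']$. By (8), discarding the rejected proposals therefore adds $\frac12\epsilon^2(\sigma g\cdot\nabla\gamma)^\oplus+O(\epsilon^3)$.

The resulting drifts at $a$ and at $x$ are $\frac12\Sigma\nabla\log\pi_n\pm(b-\frac12\Sigma\nabla\log p_n)$. Let $\tilde b$ be the limit of the bracket as $n/N\to0$. The final claim holds because symmetric and antisymmetric functions are orthogonal under $\mu_0^{\otimes2}$.

(4) The critical points of $G_t$ are uniformly non-degenerate for small $t$. Hence $\{\varrho_t\le r\}$ has measure at most $Cr^{2d}$, and $1/\varrho_t$ is bounded in $L^{3/2}$.

Fix $\nu\in(0,1)$. By (5) and part (1), $1+K$ dominates multiplication by $\tilde\rho:=2(1-\nu)\rho+\nu c\epsilon^2$. So $\|H\|_+^2\le\mathbb E[H^2/\tilde\rho]$.

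By part (2), $\epsilon/\tilde\rho\le C_\nu/\varrho_{t_n}$, and $\epsilon/\tilde\rho\to1/(2(1-\nu)\varrho_0)$ almost everywhere. Uniform integrability gives convergence in $L^1$. Now let $\nu\downarrow0$. ∎

### D.2 The Limiting Operators

The operator $B$ is bounded and is given by

$$
B\psi(x)=2\int\varrho_0(a,x)\,(\psi(x)-\psi(a))\,\mu_0(\mathrm da).\tag{10}
$$

Since $\varrho_0(a,x)\ge\|g_0(a)\|/\sqrt{2\pi}$ and $g_0\not\equiv0$, it is coercive on $L_0^2(\mu_0)$. The operator $\mathcal L^{-1}$ is compact and positive.

By the spectral theorem, there are a basis $(e_k)$ and numbers $\omega_k>0$ with

$$
\langle e_j,Be_k\rangle=\mathbf 1_{j=k},\qquad\mathcal L^{-1}e_k=\omega_k^{-2}Be_k .
$$

Write $\bar f=\sum_kf_ke_k$. The claimed limit is $Q:=\sum_kf_k^2/\omega_k$, which is finite and positive.

### D.3 Upper Bound

Let $\varphi(s,x)$ be smooth and compactly supported on $[0,\infty)\times\mathbb X$. Suppose it is $\mu_0$-centred for each $s$, with $\varphi(0,\cdot)=\bar f$. Put

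$$
\varphi_n=\varphi(n/L,\cdot)-\pi_n\varphi(n/L,\cdot),\qquad j_n=\varphi_{n-1}(x)-\varphi_n(a).
$$

For large $N$, the centred functions $j_n$ sum to $F$. Assigning $j_n$ to parity $n$ gives $V_N^{\rm sim}(f)\le\sum_n\mathsf R(j_n)$.

On rejection, $j_n(X)+j_n(Y)=2j_n(X)$. On acceptance, this sum equals

$$
(\varphi_{n-1}-\varphi_n)^\oplus+[\varphi_{n-1}(a^-)-\varphi_{n-1}(a)]-[\varphi_n(x^+)-\varphi_n(x)].
$$

The two brackets contribute $O(\epsilon^2)=o(1/L)$ to the conditional mean. By Appendix B, $\varphi_{n-1}-\varphi_n=-\dot\varphi/L+o(1/L)$. Hence

$$
(1+K)j_n=2\epsilon\varrho_{t_n}\delta\varphi-\dot\varphi^\oplus/L+o(1/L).\tag{11}
$$

In particular, $\frac12\langle j_n,(1+K)j_n\rangle=\epsilon\mathcal B_0(\varphi)+o(\epsilon)$.

For the second term of (2), define

$$
\gamma=-\mathcal L^{-1}\dot\varphi,\qquad A'=2\varrho_{t_n}\delta\varphi-N^{-1/4}\delta(\tilde b\cdot\nabla\gamma),\qquad h=N^{1/4}\gamma^\oplus+\tfrac\epsilon2A'.
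$$

The function $\gamma$ is smooth by elliptic regularity, and $A'$ is antisymmetric and uniformly Lipschitz. By Lemma 6(2)–(3), equation (11) reads $(1+K)j_n=(1-K)h+e$, where $e$ is centred and $o(1/L)$.

Lemma 6(1) gives $\|e\|_-^2=o(N/L^2)=o(\epsilon)$. Lemma 6(3) gives

$$
\|(1-K)h\|_-^2=\langle h,(1-K)h\rangle=2\epsilon\mathcal E(\gamma)+o(\epsilon).
$$

Insert these in (2) and sum over the $O(L)$ levels:

$$
\limsup_{N\to\infty}N^{-1/4}V_N^{\rm sim}(f)\le\int_0^\infty\big[\mathcal B_0(\varphi)+\langle\dot\varphi,\mathcal L^{-1}\dot\varphi\rangle\big]\,\mathrm ds .\tag{12}
$$

At $\varphi^*=\sum_kf_ke^{-\omega_ks}e_k$, the integral equals $Q$. It remains to approximate $\varphi^*$ by admissible functions in the norm defined by (12). Subtract one admissible function, so that the remainder vanishes at $s=0$. Shift the remainder to the right, cut off and mollify in $s$, and project onto finitely many eigenfunctions of $\mathcal L$. Each operation converges in that norm, so the upper limit is at most $Q$.

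### D.4 Lower Bound

*Step 1: choose the test function.* Now let $\gamma(s,x)$ be any smooth, compactly supported, $\mu_0$-centred function on $[0,\infty)\times\mathbb X$, and put $D=-\dot\gamma$. Let $A^\circ$ be a finite sum of terms $u\wedge v$, with $u,v\in C_c^\infty((0,\infty)\times\mathbb X)$ also $\mu_0$-centred. Put $A=\frac12\delta D+A^\circ$.

In Lemma 4 take $\gamma_n=N^{1/4}\gamma(n/L,\cdot)$. Let $u_n$ and $v_n$ be $u(n/L,\cdot)$ and $v(n/L,\cdot)$, centred under $\pi_n$.

Up to a constant, $U=u_{n-1}+u_n$ equals $u^\oplus+O(1/L)$. By Lemma 6(3), $\langle U,(1-K)U\rangle=O(\epsilon^2)$ and $(1-K)U=O(1/L)$. Lemma 6(4) and (3) give

$$
\mathsf C(U)=O(\epsilon^2+L^{-2}\epsilon^{-1})=O(\epsilon^2),
$$

which verifies (7).

*Step 2: evaluate one exchange.* We have $\Gamma_n=N^{1/4}\gamma^\oplus+\epsilon\big(D(x)+A^\circ+o(1)\big)$. Lemma 6(2)–(3) gives

$$
\tfrac12\langle\Gamma_n,(1-K)\Gamma_n\rangle=\epsilon\mathcal E(\gamma)+o(\epsilon),\qquad(1-K)\Gamma_n=2\epsilon\big(A+o(1)\big).
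$$

By (3) and Lemma 6(4), $\mathsf C(\Gamma_n)\le\epsilon[\mathcal E(\gamma)+\mu_0^{\otimes2}(A^2/\varrho_0)]+o(\epsilon)$. Only $O(L)$ of the $\Gamma_n$ are non-zero, so Lemma 4 yields

$$
\liminf_{N\to\infty}N^{-1/4}V_N^{\rm sim}(f)\ge2\langle\bar f,\gamma(0,\cdot)\rangle-\int_0^\infty\big[\mathcal E(\gamma)+\mu_0^{\otimes2}(A^2/\varrho_0)\big]\,\mathrm ds .
$$

*Step 3: optimise.* Put $\psi=B^{-1}D$. Solving (10) for $\psi(x)$ shows that $\psi$ is bounded. The function $\varrho_0\delta\psi-\frac12\delta D$ is bounded, antisymmetric and centred in each variable.

Admissible $A^\circ$ approximate this function in $L^6$ on a bounded range of $s$, because smooth tensor products are dense and centring and antisymmetrisation are bounded in $L^6$. Since $1/\varrho_0\in L^{3/2}$, Hölder's inequality lets us pass to $A=\varrho_0\delta\psi$. The lower bound becomes

$$
2\langle\bar f,\gamma(0,\cdot)\rangle-\int_0^\infty\big[\mathcal E(\gamma)+\langle\dot\gamma,B^{-1}\dot\gamma\rangle\big]\,\mathrm ds .
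$$

This expression is continuous in $\gamma\in H^1([0,\infty)\times\mathbb X)$. Since $Be_k=\omega_k^2\mathcal L^{-1}e_k\in H^1(\mathbb X)$, we may take

$$
\gamma=\sum_{k\le k_0}f_k\,\omega_k^{-1}e^{-\omega_ks}Be_k .
$$

The value is $\sum_{k\le k_0}f_k^2/\omega_k$, which tends to $Q$ as $k_0\to\infty$. ∎

## Appendix E. Proof of Proposition 3

Here $w_n=\exp(\varsigma\xi-\varsigma^2/2)$ and $m_n\equiv1$. All moments of $\ell$ are bounded in terms of $\varsigma$. The forced exchange $\mathsf S$ is reversible in both chains, since it makes the extended upper replica and the lower replica with its parent independent and identically distributed.

Write $y_n=x_n-\kappa\beta_n$. Under $\boldsymbol\pi_0$, the $y_n$ form a centred Gaussian Markov chain with unit variances and successive correlations $\theta_n$. We have $F=y_0$.

**Stored reversal, upper bound.** The functions

$$
(1-\mathsf S^*)\beta_{n-1}y_{n-1}=\beta_{n-1}y_{n-1}-\beta_ny_n
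$$

of the last states sum to $F$. By (6), each has resistance at most $C$. So $V_N^{\rm st}(f)\le CN$.

**Stored reversal, lower bound.** Take $\Gamma=\sum_n\gamma_n$, with $\gamma_n(\mathbf x_n)=\sum_{j>n}\beta_jy_j$ evaluated along trajectory $n$. Then

$$
\langle F,\Gamma\rangle=\sum_{j\ge1}\beta_j^2=(N-1)/2 .
$$

On pair $n$, the function $\gamma_{n-1}+\gamma_n$ is a class function plus $A=\frac12\beta_n(x^+-a)$, and $\|A\|\le1$.

The rejection probability $\rho$ depends only on the stored noise $\xi'$ and has mean $r=\operatorname{erf}(\varsigma/2)$. The forced exchange redraws that noise, changes the sign of $A$, and preserves the stationary law. Therefore, for every $H$,

$$
r\langle A,H\rangle=\mathbb E\big[A(X)\,\ell\,\rho(Y)\,(H(X)+H(Y))\big]+\mathbb E[A\rho H].
$$

By Cauchy–Schwarz and (5), the right side is at most $C\langle H,(1+K)H\rangle^{1/2}$. Hence $\mathsf C(A)\le C$, and the total conductance of $\Gamma$ is at most $CN$. Proposition 1, applied to a small multiple of $\Gamma$, gives $V_N^{\rm st}(f)\ge cN$.

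**Simulated reversal.** Let $H^\pm=y_{n-1}\pm y_n$, so that $(1-\mathsf S)H^\pm=(1\mp\theta_n)H^\pm$. Write $\Delta H=H(Y)-H(X)$. Reversibility gives $\langle(1-\mathsf S)H,\Gamma\rangle=\frac12\mathbb E[\ell\,\Delta H\,\Delta\Gamma]$. By (2) and Cauchy–Schwarz,

$$
\mathsf R((1-\mathsf S)H)\le\mathbb E[\ell^2(\Delta H)^2]\le\big(\mathbb E\ell^3\big)^{1/2}\big(\mathbb E[\ell\,(\Delta H)^4]\big)^{1/2}.
$$

Under $\mathsf S$, the increment $\Delta H^\pm$ is centred Gaussian with variance $4(1\mp\theta_n)$. Thus $\mathsf R(H^\pm)\le C/(1\mp\theta_n)$. Since $1-\theta_n\ge1/(2N)$, we obtain $\mathsf R(H^-)\le C$ and $\mathsf R(H^+)\le CN$.

Put $L'=\lceil\sqrt N\rceil$ and $\chi_n=1-n/L'$. For $1\le n\le L'$, the functions

$$
j_n=\chi_{n-1}y_{n-1}-\chi_ny_n=\tfrac12(\chi_{n-1}+\chi_n)H^-+\tfrac1{2L'}H^+
$$

sum to $F$, and each has resistance at most $C$. Proposition 1 gives $V_N^{\rm sim}(f)\le C\sqrt N$. Since $\kappa^2=\varsigma^2N$, this completes the proof. ∎
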